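# Learning Multi-Layer Frozen-Flow Winds at the Minimax Rate from a Few Anti-Aliased Wavefront Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive adaptive optics must learn the strengths and winds of the turbulent layers before they change. Stochastic Levenberg-Marquardt methods have brought the fitting time below a second, which leaves open how long the telemetry has to be recorded. We answer this question for a fixed number $L\ge2$ of Gaussian layers in exact frozen flow. The layers are seen for $T$ frames by an anti-aliased sensor with $n$ subapertures and noise level $\sigma\le1$. The spatial spectrum and $\sigma$ are known, and the winds are bounded but may be arbitrarily close to each other. We determine the minimax error for the distribution of strength over wind velocity, in the bounded Lipschitz distance, up to constants independent of $n$, $T$ and $\sigma$. For $T>L$ it is $n^{-1/2}+T^{-1}(\sigma^4/(nT^2))^{1/(4L-2)}$. For $2\le T\le L$ it has three regimes, and equals $n^{-1/(4(L-T+1))}$ without noise. The limiting accuracy $n^{-1/2}$ is therefore reached after about $\max\{L+1,\sigma^{1/L}n^{1/2-1/(2L)}\}$ consecutive frames. With independent pairs of frames, the same accuracy takes at least of order $n^{2L-3}$ pairs. The upper bound is attained on a finite aperture by a self-normalized form of covariance matching. This estimator is an exhaustive search, and we make no claim that it runs in real time.

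**Keywords:** Adaptive Optics · Wind Profiling · Covariance Matching · Minimax Estimation · Super-Resolution

## 1 Introduction

**The Cost of Waiting for Data.** A predictive adaptive optics (AO) controller relies on a layered model of the atmosphere. In the Learn and Apply method [2], wavefront slopes are recorded and a model covariance is fitted to their sample covariance. Hong et al. [1] fit both strengths and winds in this way. Their Stochastic Levenberg-Marquardt (SLM) method does so in less than a second for an instrument of the Very Large Telescope. They treat the recording period as incompressible, because the sample covariance needs time to converge. Once the fit is this fast, the age of the profile in the controller depends mainly on that period, so it matters how short it can be.

**Cancelling Layers Instead of Averaging Them.** Under frozen flow, successive frames show the same random screens at shifted positions. Subtracting a shifted frame removes a layer together with all of its randomness, and $L+1$ frames are enough to remove $L$ layers. An estimator can therefore be much more accurate than the sample covariance itself. The difficulty is that the winds are unknown and may nearly coincide, and that the frames are noisy and finite. We determine the best accuracy that is possible under these conditions.

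This paper makes three contributions, all within the model of Section 3: a fixed number of Gaussian layers, exact frozen flow, an anti-aliased sensor, and a known spectrum and noise level. We construct an estimator and bound its error with no assumption on the separation of the winds or on the weakest layer. We prove a matching lower bound for every aperture size, every record of at least two frames and every noise level $\sigma\le1$. Finally, we derive the optimal length of the record and compare it with averaging over pairs of frames and with unweighted covariance matching.

Section 2 formulates the problem and reviews earlier work, and Section 3 gives the model. Section 4 analyzes the estimator. Section 5 proves the lower bound, Section 6 compares acquisition strategies, and Section 7 concludes.

## 2 Problem Statement and Related Work

A wind profile is a measure
$$\mu=\sum_{l=1}^Lc_l\delta_{v_l},\qquad c_l\ge0,\quad 1\le\sum_lc_l\le2,\quad v_l\in\mathbb R^2,\quad |v_l|\le1 .$$
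Here $c_l$ is the strength of layer $l$, and $v_l$ is its wind in subapertures per frame. We write $\mathcal M_L$ for the set of profiles and measure errors by
$$d(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$
For profiles of equal total strength, this is the Wasserstein distance $W_1$. The quantity of interest is the minimax risk $\mathcal R=\inf_{\hat\mu}\sup_{\mu\in\mathcal M_L}\mathbb E\,d(\hat\mu,\mu)$. Under the assumptions of Section 3, Theorems 1 and 2 show that $\mathcal R\asymp\rho(n,T,\sigma)$, where
$$\rho(n,T,\sigma)=\begin{cases}
n^{-\frac1{4(L-T+1)}}+\Big(\dfrac{\sigma^2}{n}\Big)^{\frac1{4L-2T+2}}+\Big(\dfrac{\sigma^4}{n}\Big)^{\frac1{4L-2}},&2\le T\le L,\\[3mm]
n^{-\frac12}+\dfrac1T\Big(\dfrac{\sigma^4}{nT^2}\Big)^{\frac1{4L-2}},&T>L.
\end{cases}\tag{1}$$

In AO, profiles are obtained by covariance fitting [1,2,3], by tracking correlation peaks [4,6], or from the temporal spectra of Fourier modes [5]. The convergence analysis in [1] bounds the gradient of the fitted objective, and does not concern the distance to the true profile. Cancelling layers by products of shift or transport operators is a known idea in the analysis of transparent motion [7,8]. For a single moving image, Cramér-Rao bounds are given in [9].

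The closest mathematical results concern finite mixtures. Heinrich and Kahn [10] and Wu and Yang [11] proved that an $L$-atomic mixing measure on the line can be learned at the optimal rate $n^{-1/(4L-2)}$. Doss et al. [12] treat higher dimensions by projection. We borrow from these works the use of polynomial interpolation, projections and moment-matched alternatives. Their exponent is the one that (1) gives for fixed $T$ and fixed $\sigma>0$. Related bounds are known for the super-resolution of clustered sources under bounded noise [13], and for subspace methods with several snapshots [14].

To our knowledge, the minimax risk for multi-layer winds was not known. The new ingredient is a comparison inequality for atomic measures in which every moment error is *relative* to the measures themselves (Lemma 3). It produces the dependence on $T$ and $\sigma$ and the transition at $T=L+1$.

## 3 Model and Challenges in Wind Profiling

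**Assumption 1.** *(Frozen flow)* The sensor reports the slopes
$$y_t(i)=\sum_{l=1}^L\sqrt{c_l}\,\varphi_l(i-tv_l)+\sigma\varepsilon_t(i)\in\mathbb R^2,\qquad i\in\Omega\subset\mathbb Z^2,\quad0\le t<T.$$
The $\varphi_l$ are independent centered stationary Gaussian fields with covariance $(2\pi)^{-2}\int e^{i\xi\cdot x}S(\xi)\,d\xi$. The $\varepsilon_t(i)$ are standard Gaussian vectors, independent of each other and of the fields. The spectrum $S$ and the level $\sigma\in[0,1]$ are known, and $L,T\ge2$.

**Assumption 2.** *(Anti-aliased spectrum)* The matrix $S$ vanishes outside $[-\pi,\pi]^2$, and $\operatorname{tr}S(\xi)\le A|\xi|^{-\beta}$ with $0\le\beta<2$. The entry $\Phi=S_{11}$ is at least $1/A$ on some closed disc $B\subset\{0<|\xi|\le1/2\}$.

Kolmogorov and von Kármán slopes satisfy this assumption with $\beta=5/3$ when they are measured behind an ideal spatial filter [15].

**Assumption 3.** *(Finite aperture)* The set $\Omega$ contains an $m\times m$ square, and $n=|\Omega|\le Am^2$.

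Constants, including those in $\lesssim$ and $\asymp$, depend only on $L$, $A$, $\beta$ and $B$.

The following heuristic explains the first line of (1). Suppose that all winds lie within $\Delta$ of each other. Two such profiles can share their first $2L-2$ moments, so their covariances differ by only $\Delta^{2L-1}$. However, a time difference of order $k$ has amplitude only $\Delta^k+\sigma$. The best test correlates the two quietest differences available, and its standard deviation is $n^{-1/2}(\Delta^{T-1}+\sigma)(\Delta^{T-2}+\sigma)$. Equating the two quantities gives the rate.

A proof has to handle winds clustered at many scales at once. It also has to preserve the cancellations on a finite aperture, where Fourier modes are not independent.

We use one standard fact [18]. Let $\Sigma_1=\Sigma_0+\Sigma_0^{1/2}M\Sigma_0^{1/2}$, with $M$ symmetric and $\|M\|_F\le1/2$. The formula for the Gaussian Kullback-Leibler divergence and Pinsker's inequality give
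$$\mathrm{TV}\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)\le\|M\|_F/2.\tag{2}$$

## 4 Error Analysis of Self-Normalized Covariance Matching

We use only the first slope component, and only on the $m\times m$ square. Since $d\le4$, we may assume that $m$ exceeds a constant. Put $J=5L^2$. We make two reductions, each of which changes $\rho$ by at most a constant factor.

- If $T>L$, we keep the first $\min\{T,\lfloor m/16\rfloor\}$ frames. If this number is at most $J$, we keep only $L+1$ frames.
- If $\sigma<m^{-L}$, we add independent noise to raise $\sigma$ to $m^{-L}$.

The record is now either *short*, with $T\le L+1$ and stride $s=1$, or *long*, with $T>J$ and stride $s=\lfloor(T-1)/J\rfloor$. In both cases $T\le m/16$.

**Filters.** Let $K=L+5$, and let $\|\cdot\|$ denote the $C^K$ norm in $\xi$. For a center $u\in\mathbb R^2$, put
$$z=e^{-i\xi\cdot(v-u)},\qquad Z=z^s,\qquad D=\frac1s\sum_{t=0}^{s-1}z^t .$$
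A filter with center $u$ is an expression
$$P(\xi,v)=\sum_{j,k}\alpha_{jk}(\xi)D^jZ^k,\qquad [P]=\sum_{j,k}\|\alpha_{jk}\|,$$
with complex $C^K$ coefficients supported in $B$. For a short record, we take $u=0$, $j=0$ and $0\le k<T$. For a long record, we allow $u\in s^{-1}\mathbb Z^2$ with $|u|\le2$, and $j\ge1$, $k\ge0$, $j+k\le J$.

Every filter can be written as $P=\sum_{t<T}p_t(\xi)e^{-it\xi\cdot v}$. Let $\check p_t$ be the convolution kernel on $\mathbb Z^2$ with symbol $p_t$. We set $Py=\sum_t\check p_t*y_t$, with the data extended by zero. Let $\Omega_0$ be the central square of side $m/2$. For two filters $P,Q$ with the same center, and for $\nu=\sum_lc_l\delta_{v_l}$, define
$$\hat H(P,Q)=\frac1{|\Omega_0|}\sum_{i\in\Omega_0}Py(i)\,\overline{Qy(i)},$$
$$H_\nu(P,Q)=\frac1{4\pi^2}\int_B\Big(\Phi\int P\bar Q\,d\nu+\sigma^2\sum_tp_t\bar q_t\Big)d\xi,$$
$$N_\nu(P)=\sum_l\sqrt{c_l}\,\|P(\cdot,v_l)\|+\frac{\sigma\,w_\nu(u)}{\sqrt s}[P].$$
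Here $w_\nu(u)=1$ if $u$ is within $2/s$ of an atom of $\nu$, and $w_\nu(u)=\sqrt s$ otherwise.

---
**Algorithm 1** Self-normalized covariance matching.

**Initialization:** Apply the two reductions. Choose a finite set $\mathcal M^\circ\subset\mathcal M_L$ that approximates the strengths and winds of every profile to within $m^{-2L-6}$.

1. For every $\nu\in\mathcal M^\circ$, evaluate
$$\Gamma(\nu)=\sup_{P,Q}\frac{|\hat H(P,Q)-H_\nu(P,Q)|}{N_\nu(P)N_\nu(Q)},$$
over nonzero filters with a common center.
2. Return a minimizer $\hat\mu$ of $\Gamma$.

---

The supremum may be restricted to a countable dense family of filters. The denominator is the essential feature: a filter that cancels the layers of $\nu$ is held to a correspondingly small tolerance.

**Lemma 1.** *(Uniform relative deviation)* If the data have profile $\mu$, then $\mathbb E\,\Gamma(\mu)\lesssim1/m$.

*Proof.* First suppose that the data are available on all of $\mathbb Z^2$, and call the output $P^\infty y$. By Assumption 2, the filter acts on layer $l$ through the symbol $P(\cdot,v_l)$. Hence $\mathbb E\,P^\infty y\,\overline{Q^\infty y}=H_\mu(P,Q)$.

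Let $\psi_l$ be the first component of $\varphi_l$ on the lattice, with its frequencies restricted to $B$. Write $D^jZ^k=\sum_tb_tz^t$. The $b_t$ form a probability vector with $\sum_tb_t^2\le1/s$. Let $\psi_{ujk}$ be the result of applying the symbols $\sqrt s\,b_te^{it\xi\cdot u}\mathbf 1_B$ to the noise fields $\varepsilon_t$ and summing over $t$. All these fields are jointly stationary and Gaussian, with bounded spectral densities. Moreover,
$$P^\infty y=\sum_l\sqrt{c_l}\,\check P(\cdot,v_l)*\psi_l+\frac\sigma{\sqrt s}\sum_{j,k}\check\alpha_{jk}*\psi_{ujk}.\tag{3}$$
Each kernel in (3) is bounded at $x$ by a constant times $(1+|x|)^{-K}$ times the norm of its symbol.

Take two of these fields $\psi,\psi'$ and two shifts $x,x'$. Consider the average of $\psi(i-x)\overline{\psi'(i-x')}$ over $i\in\Omega_0$, minus its mean. The covariance sequences are square summable by Parseval's identity, so Isserlis' formula gives variance $O(m^{-2})$. The $L^4$ and $L^2$ norms of Gaussian polynomials of degree two are equivalent [16]. The $L^4$ norm is therefore $O(1/m)$.

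Sum the absolute values of these deviations with weights $(1+|x|)^{-K}(1+|x'|)^{-K}$. Let $\Xi_0$ be the sum over pairs of layer fields. Let $\Xi_u$ be the sum over the pairs at center $u$ that involve a noise field. Each sum has $L^4$ norm $O(1/m)$. Put $\Xi=\Xi_0+\max_u\Xi_u/w_\mu(u)$. There are $O(1)$ centers with $w_\mu=1$ and $O(s^2)$ others. So $\sum_uw_\mu(u)^{-4}\lesssim1$, and $\|\Xi\|_{L^4}\lesssim1/m$.

By (3), the average of $P^\infty y\,\overline{Q^\infty y}$ over $\Omega_0$ differs from $H_\mu(P,Q)$ by $O(\Xi N_\mu(P)N_\mu(Q))$, simultaneously for all filters. In particular, the root mean square of $P^\infty y$ on $\Omega_0$ is $O((1+\Xi)^{1/2}N_\mu(P))$.

It remains to account for the aperture. If $i\in\Omega_0$ and $x$ lies outside the $m\times m$ square, then $|i-x|\ge m/4$, while $|tu|\le m/8$. Hence
$$|Py(i)-P^\infty y(i)|\lesssim[P]\sum_{x\text{ outside}}|i-x|^{-K}\sum_t|y_t(x)|.$$
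The double sum does not depend on $P$ and has $L^4$ norm $O(m^{3-K})$. Also $[P]\le m^{L+1}N_\mu(P)$. The root mean square of $Py-P^\infty y$ is thus at most $\Xi'N_\mu(P)$ for all $P$, where $\|\Xi'\|_{L^4}\lesssim1/m$. The Cauchy-Schwarz inequality gives $\Gamma(\mu)\lesssim\Xi+\Xi'(1+\Xi)^{1/2}+\Xi'^2$, and the result follows. ∎

For an entire function $G$ on $\mathbb C^2$, put $\|G\|_*=\sup\{|G(\xi)|:|\xi_1|,|\xi_2|\le1\}$. The next lemma is a weak form of Turán's inequality [17].

**Lemma 2.** *(Exponential sums)* Let $G(\xi)=\sum_ja_je^{i\xi\cdot x_j}$ have a bounded number of terms and bounded real frequencies $x_j$. Then $\|G\|_*\lesssim\|G\|_{L^2(U)}$ for every square $U\subset B$ whose side is at least a constant.

*Proof.* In one variable, $G$ solves a monic linear differential equation of bounded order with bounded constant coefficients. Its maximum on the unit disc and its $L^2$ norm on an interval of fixed length are continuous in the coefficients, the initial data and the position of the interval. The $L^2$ norm is positive for nonzero initial data. Compactness gives the one-variable inequality, which we apply to $\xi_1$ and then to $\xi_2$. ∎

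For a list $X=(x_1,\dots,x_a)$ of points in the disc of radius 2, possibly empty, put
$$P_X(\xi,v)=\prod_{j=1}^a\big(e^{-i\xi\cdot v}-e^{-i\xi\cdot x_j}\big),\qquad|X|_\mu^2=\int\prod_{j=1}^a|v-x_j|^2\,d\mu(v).$$

**Lemma 3.** *(Relative comparison of atomic measures)* Let $\mu,\nu$ be nonnegative measures on the disc of radius 2, each with at most $L$ atoms and mass at most 2. Let $2\le T\le L+1$ and $0\le\kappa\le1$. Suppose that, for all lists $X,Y$ of length less than $T$, the function $G_{XY}(\xi)=\int P_X(\xi,v)P_Y(-\xi,v)\,d(\mu-\nu)$ satisfies
$$\|G_{XY}\|_*\le\delta\sum_{\lambda\in\{\mu,\nu\}}(|X|_\lambda+\kappa)(|Y|_\lambda+\kappa).\tag{4}$$
Then
$$d(\mu,\nu)\lesssim\begin{cases}\delta^{\frac1{2(L-T+1)}}+(\delta\kappa)^{\frac1{2L-T+1}}+(\delta\kappa^2)^{\frac1{2L-1}},&T\le L,\\ \delta+(\delta\kappa^2)^{\frac1{2L-1}},&T=L+1.\end{cases}$$

*Proof.* Put $\tau=\mu-\nu$. We may assume that $\delta$ is smaller than a constant.

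*Step 1: the two normalizations agree.* Let $\theta$ be a unit vector and let $X$ have length $a$. The coefficient of $r^{2a}$ in $G_{XX}(r\theta)$ is $\int\prod_j(\theta\cdot(v-x_j))^2d\tau$. By Cauchy's estimate, its modulus is at most $\|G_{XX}\|_*$. The average of the integrand over $\theta$ is comparable to $\prod_j|v-x_j|^2$.

We thus obtain numbers $V_\mu\asymp|X|_\mu^2$ and $V_\nu\asymp|X|_\nu^2$ with $|V_\mu-V_\nu|\lesssim\delta(V_\mu+V_\nu+\kappa^2)$. Since $\delta$ is small, $|X|_\mu+\kappa\asymp|X|_\nu+\kappa$. Therefore (4) implies
$$\|G_{XY}\|_*\lesssim\delta(|X|_\mu+\kappa)(|Y|_\nu+\kappa).$$

*Step 2: the spatial frequency supplies further moments.* Let $\mathcal V$ be the union of the two supports. As $\mathcal V$ has at most $2L$ points, some $\theta$ satisfies $|\theta\cdot(v-v')|\gtrsim|v-v'|$ on $\mathcal V$. We identify each $v\in\mathcal V$ with $x=\theta\cdot v$.

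Let $X,Y$ be lists in $\mathcal V$ of lengths $a,b<T$, with $a-b\in\{0,1\}$. Let $\omega$ run through the entries of both lists, and put $\Pi(x)=\prod_\omega(x-\omega)$. With $\operatorname{sinc}x=\sin x/x$ and a bounded real number $c$,
$$G_{XY}(r\theta)=(-i)^ai^br^{a+b}e^{irc}\int\Pi(x)\,e^{-ir(a-b)x/2}\prod_\omega\operatorname{sinc}\frac{r(x-\omega)}2\,d\tau(x).$$
By the maximum principle, the last integral is $O(\|G_{XY}\|_*)$ for complex $|r|\le1$. The same bound then holds for its Taylor coefficients. Taking $r=0$ gives
$$\Big|\int\Pi\,g\,d\tau\Big|\lesssim\delta(|X|_\mu+\kappa)(|Y|_\nu+\kappa)\tag{5}$$
for $g=1$.

If $a=b+1$, substitute $r=i\varrho$. The factor that multiplies $\Pi$ becomes
$$e^{\varrho x/2}\prod_\omega\frac{\sinh(\varrho(x-\omega)/2)}{\varrho(x-\omega)/2}.$$
Its coefficient of $\varrho^k$ is a polynomial in $x$ of degree exactly $k$, with bounded coefficients. The leading coefficient is positive and does not depend on the $\omega$. Inverting this triangular system proves (5), when $a=b+1$, for every polynomial $g$ of degree at most $2L$ with bounded coefficients.

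*Step 3: interpolation from the outside in.* Empty lists give $|\tau(\mathcal V)|\lesssim\delta$. Consider a gap between consecutive points of $\mathcal V$ on the line. Let $\gamma$ be its length and $x_*$ its midpoint. Let $f$ be the indicator of $(-\infty,x_*)$, and put $\eta=|\int f\,d\tau|$. Summation by parts shows that $d(\mu,\nu)\lesssim\delta+\max\gamma\eta$, where the maximum is over the gaps. We fix a gap and bound $\gamma\eta$.

Put $q(x)=|x-x_*|$, so that $\gamma/2\le q\le4$ on $\mathcal V$. For a multiset $\mathcal S$ of $k+1$ points of $\mathcal V$, we claim that the divided difference of $f$ satisfies
$$|f[\mathcal S]|\le2^k\,\frac{\min_{\mathcal S}q}{\prod_{\mathcal S}q}.\tag{6}$$
This is clear for $k=0$. If $k\ge1$ and all points lie on one side of $x_*$, then $f[\mathcal S]=0$. Otherwise the extreme points $x_-<x_+$ satisfy $x_+-x_-\ge\max_{\mathcal S}q$, and
$$f[\mathcal S]=\frac{f[\mathcal S\setminus x_-]-f[\mathcal S\setminus x_+]}{x_+-x_-}.$$
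Every $x\in\mathcal S$ satisfies $q(x)\min_{\mathcal S\setminus x}q\le\min_{\mathcal S}q\cdot\max_{\mathcal S}q$. So (6) follows by induction.

Pad the atoms of each measure to $L$ entries with points of $\mathcal V$. Sort them by decreasing $q$, as $x_1,\dots,x_L$ for $\mu$ and $x'_1,\dots,x'_L$ for $\nu$. Let $X_a$ and $Y_b$ be the initial segments of these lists. An atom $x$ of $\mu$ outside $X_a$ satisfies $|x-x_j|\le2q(x_j)$ for all $j\le a$. By the choice of $\theta$,
$$|X_a|_\mu\lesssim\prod_{j\le a}q(x_j),\qquad|Y_b|_\nu\lesssim\prod_{j\le b}q(x'_j),\qquad|X_L|_\mu=0.\tag{7}$$
Interleave the lists as $(\omega_1,\dots,\omega_{2L})=(x_1,x_1',x_2,x_2',\dots)$. Newton's interpolation formula is exact on $\mathcal V$. Together with (6), it gives
$$\eta\lesssim\sum_{k=0}^{2L-1}\frac{\big|\int\prod_{j\le k}(x-\omega_j)\,d\tau\big|}{\prod_{j\le k}q(\omega_j)}.\tag{8}$$

For $k\le2T-3$, apply (5) with $a=\lceil k/2\rceil$, $b=\lfloor k/2\rfloor$ and $g=1$. By (7), the $k$th term of (8) is $O(\delta(1+\kappa\gamma^{-a})(1+\kappa\gamma^{-b}))$. For $k>2T-3$, take $a=T-1$ and $b=T-2$, and let $g$ be the product of the remaining factors. The same bound holds with an additional factor $\gamma^{-(k-2T+3)}$. If $T\le L$, we conclude that
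$$\gamma\eta\lesssim\delta\,(1+\kappa\gamma^{1-T})(1+\kappa\gamma^{2-T})\,\gamma^{1-2(L-T+1)}.$$
If $T=L+1$, the identity $|X_L|_\mu=0$ improves the last term of (8) to $O(\delta\kappa\gamma^{-L}(1+\kappa\gamma^{1-L}))$. Hence
$$\gamma\eta\lesssim\delta\,(1+\kappa\gamma^{1-L})^2 .$$
Both right-hand sides are nonincreasing in $\gamma$, and $\gamma\ge\gamma\eta/2$. We may therefore replace $\gamma$ by $\gamma\eta$ on the right. Expanding the products and solving for $\gamma\eta$ gives the two stated bounds. ∎

A long record will be reduced to $L+1$ averaged frames, one group of layers at a time. Given two profiles, let $\mathcal V$ again be the union of their supports. Join two points of $\mathcal V$ when their distance is at most $1/(2Ls)$, and call the connected components *clusters*. Every cluster lies within $2/s$ of an admissible center.

**Lemma 4.** *(Isolating a cluster)* Consider a long record, and a cluster $\mathcal C$ within $2/s$ of a center $u$. There is a function $\chi\ge0$, supported in $B$, with $\|\chi\|\lesssim1$ and $\chi=1$ on a square of constant side. There is also a filter $I$ with center $u$, of total degree at most $4L^2$ in $(D,Z)$, such that $[I]\lesssim1$ and
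$$I(\cdot,v)=\chi\quad(v\in\mathcal C),\qquad I(\cdot,v)=0\quad(v\in\mathcal V\setminus\mathcal C).$$

*Proof.* Remove from $B$ thin strips around the at most $4L^2$ lines $\xi\cdot(v-v')=0$ given by distinct $v,v'\in\mathcal V$. This leaves a disc $B'$ of constant radius on which $|\xi\cdot(v-v')|\gtrsim|v-v'|$. Let $\chi$ be a bump function supported in $B'$.

Put $\zeta_v=s(e^{-i\xi\cdot(v-u)}-1)$, so that $Z-1=D\zeta_v$. Define
$$E=D\prod_{x\in\mathcal V\setminus\mathcal C}\frac{Z-1-\zeta_xD}{1+s|x-u|}.$$
This is a polynomial in $(D,Z)$ of degree at most $2L$. It is divisible by $D$, and its coefficients are bounded in $C^K(B)$. The numerator of the factor for $x$ equals $D(\zeta_v-\zeta_x)$. So $E$ vanishes at every $v\in\mathcal V\setminus\mathcal C$.

Now let $v\in\mathcal C$ and $\xi\in B'$. Since $s|\xi\cdot(v-u)|\le1$, we have $|D|\ge\cos1$. For $x\notin\mathcal C$, we also have
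$$|\zeta_v-\zeta_x|\gtrsim s|v-x|\gtrsim1+s|x-u|.$$
Hence $|E(\xi,v)|\gtrsim1$. The derivatives of $E(\cdot,v)$ are bounded because $s|v-u|\le2$, so $1/E(\cdot,v)$ is bounded in $C^K(B')$. The filter
$$I=\chi\Big(1-\prod_{v\in\mathcal C}\Big(1-\frac{E}{E(\xi,v)}\Big)\Big)$$
is divisible by $D$ and has all the required properties. ∎

**Theorem 1.** Let Assumptions 1, 2 and 3 hold. The output of Algorithm 1 satisfies
$$\sup_{\mu\in\mathcal M_L}\mathbb E\,d(\hat\mu,\mu)\lesssim\rho(n,T,\sigma).$$

*Proof.* Replacing $\mu$ by its approximation in $\mathcal M^\circ$ changes each covariance entry by $O(Tm^{-2L-6})$. The covariance matrix has order $m^2T$ and is at least $m^{-2L}$ times the identity. By (2), the law of the data changes by $O(1/m)$ in total variation. Since $\rho\gtrsim1/m$, we may assume that $\mu\in\mathcal M^\circ$.

Put $\nu=\hat\mu$ and $\tau=\mu-\nu$. Since $\Gamma(\nu)\le\Gamma(\mu)$, all filters with a common center satisfy
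$$|H_\mu(P,Q)-H_\nu(P,Q)|\le\Gamma(\mu)\sum_{\lambda\in\{\mu,\nu\}}N_\lambda(P)N_\lambda(Q).\tag{9}$$
The noise terms cancel on the left.

*Short records.* Let $\chi$ be a fixed bump function in $B$. Given lists $X,Y$ with $G_{XY}\ne0$, take
$$P=\chi P_X,\qquad Q=\chi P_Y\,G_{XY}/\|G_{XY}\|_* .$$
By Lemma 2, the left side of (9) is
$$\frac1{4\pi^2\|G_{XY}\|_*}\int\chi^2\Phi\,|G_{XY}|^2d\xi\gtrsim\|G_{XY}\|_*.$$
Each factor of $P_X(\cdot,v)$ has norm $O(|v-x_j|)$ on $B$. By Cauchy's estimates, $G_{XY}/\|G_{XY}\|_*$ has bounded norm on $B$. Thus $N_\lambda(P)\lesssim|X|_\lambda+\sigma$ and $N_\lambda(Q)\lesssim|Y|_\lambda+\sigma$. So (4) holds with $\kappa=\sigma$ and $\delta=C\Gamma(\mu)$. The bounds of Lemma 3 are concave in $\delta$. Lemma 1 and Jensen's inequality now give the result.

*Long records.* Fix a cluster $\mathcal C$, with $u$ and $I$ as in Lemma 4. Taking $P=Q=I$ in (9) gives $|\tau(\mathcal C)|\lesssim\Gamma(\mu)$, because $N_\lambda(I)\lesssim1$ for either value of $w_\lambda(u)$. If $\mathcal C$ contains atoms of only one profile, this already bounds its contribution to $d(\mu,\nu)$.

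Otherwise $w_\mu(u)=w_\nu(u)=1$. Let $\tilde\mu,\tilde\nu$ be the restrictions of $\mu,\nu$ to $\mathcal C$, in the coordinate $\tilde v=s(v-u)$. Since $Z=e^{-i\xi\cdot\tilde v}$, the product $I\,P_X(\xi,\tilde v)$ is an admissible filter for every list $X$ of length at most $L$. It equals $\chi P_X$ on $\mathcal C$ and vanishes at all other atoms.

The argument for short records therefore applies with $I$ in place of $\chi$. It gives (4) for $\tilde\mu,\tilde\nu$, with $L+1$ frames, $\kappa=\sigma/\sqrt s$ and $\delta=C\Gamma(\mu)$. If $|f|\le1$ and $\mathrm{Lip}(f)\le1$, Lemma 3 then yields
$$\Big|\int_{\mathcal C}f\,d\tau\Big|\le|\tau(\mathcal C)|+\frac2s\,d(\tilde\mu,\tilde\nu)\lesssim\Gamma(\mu)+\frac1s\Big(\frac{\Gamma(\mu)\sigma^2}{s}\Big)^{\frac1{2L-1}}.$$
We sum over the at most $2L$ clusters and take expectations. Lemma 1, $s\asymp T$ and $m\asymp\sqrt n$ complete the proof. ∎

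## 5 Matching Lower Bounds

We allow $R\ge1$ independent records of the same profile. The case $R=1$ is the problem of Section 2.

For $0<\Delta\le1/5$, define probability measures $\mu_0$ and $\mu_1$ as the positive and negative parts of
$$\tau=2^{2-2L}\sum_{k=0}^{2L-1}(-1)^k\binom{2L-1}k\,\delta_{(k\Delta/(2L),\,0)}.$$
Both belong to $\mathcal M_L$, and $d(\mu_0,\mu_1)\ge\Delta/(2L)$. Integration against $\tau$ is a finite difference of order $2L-1$. Hence
$$\Big|\int F(v_1)\,d\tau\Big|\lesssim\Delta^{2L-1}\sup_{[0,\Delta]}|F^{(2L-1)}|.\tag{10}$$

Under a profile $\nu$, the frames form a stationary field on $\mathbb Z^2$. Its spectral matrix is $f_\nu=S\otimes C_\nu+\sigma^2\mathrm{Id}$, where $C_\nu(\xi)_{tt'}=\int e^{-i(t-t')\xi\cdot v}d\nu$. Put
$$\Lambda(h,\kappa)=\frac{h^{2L-1}}{(h^{T-1}+\kappa)(h^{T-2}+\kappa)}.$$

**Lemma 5.** *(Relative closeness of the spectra)* If $T\le L$, then $\pm(f_{\mu_1}-f_{\mu_0})\preceq C\Lambda(\Delta,\sigma)f_{\mu_0}$ at almost every frequency.

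*Proof.* Diagonalize $S(\xi)$. It suffices to treat an eigenvalue $\lambda>0$, with $\xi_1\ne0$. Put $h=\Delta|\xi_1|\le1$ and $\kappa=\sigma/\sqrt\lambda$.

The quadratic form of $C_\nu$ is $\int|p(e^{-i\xi\cdot v})|^2d\nu$, where $p(z)=\sum_{j<T}p_j(z-1)^j$. At the $L$ atoms of $\mu_0$, the numbers $(e^{-i\xi\cdot v}-1)/h$ are bounded and are separated by a constant. Since $T\le L$, their Vandermonde matrix has a bounded left inverse. The form of $C_{\mu_0}+\kappa^2\mathrm{Id}$ is therefore at least a constant times
$$\sum_{j<T}|p_j|^2(h^j+\kappa)^2.$$

By (10), the coefficient of $p_j\bar p_k$ in the form of $C_{\mu_1}-C_{\mu_0}$ is $O(h^{2L-1})$. For $j=k=T-1$ it is $O(h^{2L})$, because $|e^{-ix}-1|^{2T-2}$ is even and its odd derivatives vanish at zero. The ratio of the two forms is thus
$$O\Big(\Lambda(h,\kappa)+\frac{h^{2L}}{(h^{T-1}+\kappa)^2}\Big)=O(\Lambda(h,\kappa)).$$

The function $\Lambda$ is increasing in $h$ and decreasing in $\kappa$. With $r=|\xi|\le5$, we have $h\le r\Delta$, and Assumption 2 gives $\kappa\gtrsim r\sigma$. Also $(r\Delta)^j+r\sigma\gtrsim r^{\max(j,1)}(\Delta^j+\sigma)$. Hence
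$$\Lambda(h,\kappa)\lesssim r^{2L-T-\max(T-2,1)}\Lambda(\Delta,\sigma),$$
and the exponent of $r$ is positive. ∎

**Theorem 2.** Let Assumptions 1, 2 and 3 hold. Every estimator based on $R$ independent records satisfies
$$\sup_{\mu\in\mathcal M_L}\mathbb E\,d(\hat\mu,\mu)\gtrsim\rho(nR,T,\sigma).$$

*Proof.* By (2) and Le Cam's two-point method [18], it suffices to find two profiles at the stated distance whose covariances $\Sigma_0,\Sigma_1$ satisfy $\|M\|_F\le1/2$. Note that $\pm(\Sigma_1-\Sigma_0)\preceq\delta\Sigma_0$ allows a choice of $M$ with $\|M\|_F^2\le\delta^2\operatorname{rank}(\Sigma_1-\Sigma_0)$. This holds even if $\Sigma_0$ is singular. Below, $c$ is a small constant.

*The case $T\le L$.* The inequality of Lemma 5 passes from the spectra to the covariances on $\Omega$. Hence $\|M\|_F^2\lesssim nR\,\Lambda(\Delta,\sigma)^2$. Moreover,
$$\Lambda(\Delta,\sigma)\le\min\big\{\Delta^{2(L-T+1)},\ \Delta^{2L-T+1}/\sigma,\ \Delta^{2L-1}/\sigma^2\big\}.$$
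So we may take $\Delta$ to be $c$ times the largest of the three terms of $\rho(nR,T,\sigma)$.

*The case $T>L$, second term.* We may assume $\sigma>0$. By (10), every entry of $C_{\mu_1}-C_{\mu_0}$ is $O((T\Delta|\xi|)^{2L-1})$. Parseval's identity and $\Sigma_0\succeq\sigma^2\mathrm{Id}$ give
$$\|M\|_F^2\lesssim\frac{nR}{\sigma^4}\int\|f_{\mu_1}-f_{\mu_0}\|_F^2\,d\xi\lesssim\frac{nRT^2}{\sigma^4}(T\Delta)^{4L-2}.$$
So we may take $\Delta=cT^{-1}(\sigma^4/(nRT^2))^{1/(4L-2)}$.

*The case $T>L$, first term.* Compare $\frac12\delta_0+\frac12\delta_{(1,0)}$ with the same profile plus $\eta\delta_0$. The layer at rest is the same in every frame of a record. Therefore $\Sigma_1-\Sigma_0$ has rank at most $2nR$ and lies between $0$ and $2\eta\Sigma_0$. We may take $\eta=c(nR)^{-1/2}$. ∎

## 6 Assessment of Acquisition Strategies

Assumptions 1, 2 and 3 remain in force.

**Corollary 1.** *(Length of the record)* Put $T_*=\sigma^{1/L}n^{1/2-1/(2L)}$. If $T\le L$, then $\mathcal R\gtrsim n^{-1/4}$. If $T>L$, then
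$$\mathcal R\asymp n^{-1/2}\Big(1+(T_*/T)^{2L/(2L-1)}\Big).$$

*Proof.* Combine Theorems 1 and 2 and rearrange (1). ∎

Between $L+1$ and $T_*$ frames, the error falls faster than $1/T$. Beyond $\max\{L+1,T_*\}$ frames, the worst-case error improves by at most a constant factor. Since $T_*\lesssim m^{1-1/L}$, on a large aperture this point is reached before the fastest admissible layer has crossed the pupil.

**Corollary 2.** *(Independent pairs of frames)* An estimator that uses $R$ independent two-frame records and has worst-case error $O(n^{-1/2})$ needs $R\gtrsim n^{2L-3}+\sigma^4n^{2L-2}$.

*Proof.* Apply Theorem 2 with $T=2$. ∎

*Remark 1.* A fixed number of sensors pointed at different natural guide stars does not change the rates, if the altitudes are unrestricted. The upper bound needs only one sensor. For the lower bound, place all layers at the ground, where the extra sensors only reduce the noise by a constant factor. This lower bound does not apply if the layers are known to lie at distinct altitudes that the guide stars resolve.

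We finally consider unweighted covariance matching. Let $\hat C_k$ be the sample covariance at time lag $k$, and let $C_k(\nu)$ be its mean under $\nu$. For a fixed $k_0$, let $\hat\mu_{\rm LS}$ minimize $\sum_{k\le k_0}\|\hat C_k-C_k(\nu)\|_F^2$ over $\mathcal M_L$.

**Proposition 1.** Let $\Omega$ be the $m\times m$ square and let $\sigma=0$. Suppose that $S$ equals the Kolmogorov spectrum $\xi\xi^\top|\xi|^{-11/3}$ near the origin. There is $c>0$ such that $\sup_\mu\mathbb E\,d(\hat\mu_{\rm LS},\mu)\ge c$ for all large $m$ and all $T>k_0$.

*Proof.* Take $\mu=\delta_0$. Every frame equals one vector $y$, with covariance $\Sigma$. Split the spectrum at $|\xi|=1/m$. The low frequencies contribute entries of size $O(m^{-1/3})$, and Parseval's identity bounds the rest. This gives $\|\Sigma\|_F^2\lesssim m^{10/3}$. Testing with a constant slope gives $\lambda_{\max}(\Sigma)\gtrsim m^{5/3}$.

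Now $y^\top\Sigma y\ge\lambda_{\max}^2g^2$ for a standard Gaussian variable $g$. So $y^\top\Sigma y\ge3\|\Sigma\|_F^2$ with probability bounded below. Also $|y|^2\le m^{13/6}$ with probability tending to one.

Let $a\in[1,2]$ be the mass of $\nu$. Parseval's identity gives $\|C_k(\nu)-a\Sigma\|_F=O(m)$. On the two events above, the objective is therefore, up to a term independent of $\nu$,
$$(k_0+1)\big(a^2\|\Sigma\|_F^2-2a\,y^\top\Sigma y\big)+O(m^{19/6}).$$
The main term has derivative at most $-2\|\Sigma\|_F^2\asymp-m^{10/3}$ on $[1,2]$. The fitted mass is thus $2-o(1)$, while the true mass is 1. ∎

This failure comes from the largest spatial scales, and the proposition does not cover variants that filter them out. It shows that, in the worst case, minimizing the plain Frobenius objective exactly does not give a consistent profile.

## 7 Conclusion

For a fixed number of Gaussian frozen-flow layers and an anti-aliased sensor, we have determined the minimax error of wind profiling jointly in the aperture size, the number of frames and the noise level. The recording need not last until the sample covariance converges. About $\max\{L+1,T_*\}$ consecutive frames reach the limiting worst-case accuracy, and fewer do not.

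The analysis assumes a known spectrum and noise level. It does not cover aliasing or departures from frozen flow, and its constants depend on $L$. Two questions remain for future work. One is the joint minimax rate for altitudes and winds. The other is whether a reweighted SLM iteration can attain the rate of Algorithm 1 in real time.
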